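# The Optimal Budget of Classification-based Policy Iteration with a Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based policy iteration with a critic replaces the tail of each rollout by an approximate value function. In the one-iteration bound of Gabillon et al. (2011), and in its later refinements, the error of the critic is added to that of the classifier. We determine the minimax number of simulator calls for one iteration, up to logarithmic factors. The result holds jointly in the dimensions of the policy space and of the linear critic, the critic's $L_p$ approximation error, the number of actions, the discount factor, and the distribution of the action gaps. The optimal algorithm relies on the critic where the gap is large, audits it at random, and uses long rollouts elsewhere. The critic causes no error floor. When small gaps are rare, the two errors multiply, and the rate can be polynomially better than with either long rollouts or the critic alone.

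## 1. Introduction

Approximate policy iteration repeatedly replaces a policy by one that is nearly greedy with respect to its action-values. Value-based methods fit these values in a function space. Classification-based methods, such as direct policy iteration (DPI), estimate them by rollouts and train a classifier in a policy space $\Pi$ (Lagoudakis & Parr, 2003; Lazaric et al., 2016). The first family is limited by its approximation error, and the second by the cost of long rollouts.

Gabillon et al. (2011) combined the two in DPI-Critic, which stops each rollout after $H$ steps and completes it with a least-squares temporal-difference (LSTD) critic. Suppose there are $N$ rollout states and $n$ critic samples, and that the discount factor is $\gamma\ge1/2$. Their Theorem 1 bounds the excess loss of one iteration by a quantity whose leading terms are

$$
q\sqrt{\frac hN}+\gamma^H\left[q\sqrt{\frac dN}+\sqrt{\frac{C}{1-\gamma^2}}\;e_\sigma+\frac{q}{1-\gamma}\sqrt{\frac{Cd}{\lambda_{\min}n}}\right].\tag{1}
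$$

Here $q$ bounds the values, $h$ is the VC-dimension of $\Pi$, and $C$ is a concentrability coefficient. The critic has $d$ features bounded by one, smallest Gram eigenvalue $\lambda_{\min}$, and approximation error $e_\sigma$ under the stationary distribution $\sigma$. They left the optimal allocation of rollouts open.

Later analyses keep this additive form. Scherrer et al. (2015) use a regression critic. Farahmand et al. (2015) obtain faster rates under an action-gap condition, given action-value estimates that are uniformly accurate. For a linear critic, uniform accuracy can inflate the approximation error by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Zhang et al. (2023), Amortila et al. (2024), and Maran & Szepesvári (2026) study when this inflation is harmless or can be reduced. Without a critic, the allocation problem is close to active learning, whose minimax rates were studied by Hanneke & Yang (2015). We know of no matching bounds when both a policy space and a critic are available.

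In this paper, we prove such bounds. We introduce *Audited DPI-Critic*, bound its budget for every distribution of action gaps (Theorem 1), and show that no algorithm improves on this by more than logarithmic factors (Theorem 2). We also give a simpler variant that improves every term of Eq. 1 without any information on the gaps (Theorem 3).

## 2. Preliminaries

We consider a discounted Markov decision process (MDP) with state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, and rewards $|r(x,a)|\le R_{\max}$. Let $q=R_{\max}/(1-\gamma)$. A *call* to the generative model at $(x,a)$ returns the reward and a next state. The usual measurability conditions are assumed.

We study one iteration, so the current policy $\pi$ is fixed and we write $V=V^\pi$ and $Q=Q^\pi$. Let $\Delta(x,a)=\max_bQ(x,b)-Q(x,a)$. The *action gap* $g(x)$ is the difference between the two largest entries of $Q(x,\cdot)$. Given a state distribution $\rho$ that can be sampled, the loss of a policy $\pi'$ and the best loss in $\Pi$ are

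$$
\mathcal L(\pi')=\mathbf E_{X\sim\rho}\,\Delta(X,\pi'(X)),\qquad \mathcal L^*=\inf_{\pi'\in\Pi}\mathcal L(\pi').
$$

The space $\Pi$ has Natarajan dimension at most $h\ge1$. For two actions this is the VC-dimension. The critic uses $\mathcal F=\{\phi(\cdot)^\top\theta:\theta\in\mathbb R^d\}$.

A *truncated rollout* from $(x,a)$ takes action $a$ and then follows $\pi$, for $H$ calls in total. It gives a discounted return and an end state.

A *long rollout* from $y$ follows $\pi$, stops after each call with probability $1-\gamma$, and returns the last reward divided by $1-\gamma$. Its output lies in $[-q,q]$ and has mean $V(y)$. It takes $1/(1-\gamma)$ calls on average.

We fix $\kappa\in(0,1]$. The letter $c$ denotes positive constants that depend at most on $\kappa$ and may change between occurrences.

## 3. The Audited DPI-Critic Algorithm

The algorithm takes a target $\epsilon\in(0,q/32]$, a confidence $\delta\in(0,1)$, and the quantities in Assumptions 1 and 2 below. These include a bound $G$ on the frequency of small gaps and a bound $\eta$ on the critic's $L_p$ error. It proceeds by levels, where level $j$ handles gaps of order $t_j=2^{1-j}q$. Define

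$$
J=\min\{j\ge0:t_jG(t_j)\le\epsilon\},\qquad N_j=\lceil ht_j/\epsilon\rceil,\qquad \ell=\log(Ahq/\epsilon),
$$

$$
\alpha=\kappa/4000,\qquad\tau_j=\alpha t_j,\qquad M_j=\lceil c_0\ell q^2/\tau_j^2\rceil,\qquad\bar\eta=\sqrt{32(J+1)}\,\eta,
$$

where $c_0$ is a large universal constant.

The loss is divided among the levels by the 2-Lipschitz functions

$$
\chi_j(u)=\big(\min\{2u-t_j,\;2t_j-u\}\big)_+\in[0,t_j].
$$

Each $\chi_j$ vanishes outside $(t_j/2,2t_j)$. The sum $\sum_{j\le J}\chi_j(u)$ equals $u$ on $[t_J,2q]$ and lies in $[0,u]$ on $[0,t_J]$.

At level $j$, a pair $(x_i,a)$ receives $M_j$ fresh truncated rollouts, with average return $\bar R_{ia}$. Let $\psi_{ia}$ and $v_{ia}$ be the averages of $\gamma^H\phi$ and $\gamma^HV$ over their end states. Only $v_{ia}$ is unknown. A *probe* of $(i,a)$ picks one of these end states uniformly and returns $\gamma^H$ times the output of a long rollout from it. Thus a probe has mean $v_{ia}$.

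> **Initialize:** draw $x_1,\dots,x_{N_0}$ i.i.d. from $\rho$.
>
> **For** $j=0,\dots,J$, let $O_j$ be the set of indices $i\le N_j$ that are not yet closed.
>
> - ***Rollout.*** Compute $\bar R_{ia}$ and $\psi_{ia}$ for all $i\in O_j$ and $a\in\mathcal A$.
> - ***Critic.*** Set $I=O_j$ and $\widehat v=0$. While $|I|>h$:
>   - Let $m_I=\lfloor d\bar\eta^2\tau_j^{-2}(N_j/|I|)^{2/p}\rfloor$.
>   - If $\bar\eta\le\tau_j(\epsilon/t_j)^{1/p}$ and $d+A|I|m_I/h\le A|I|$, call FIT$(I,m_I/h,\tau_j,M_j)$ and remove the returned set $I'$ from $I$.
>   - Otherwise, set $\widehat v_{ia}$ to the average of $M_j$ probes for all $i\in I$ and $a\in\mathcal A$, and empty $I$.
> - ***Closing.*** For $i\in O_j$, set $\widehat Q_j(x_i,a)=\bar R_{ia}+\widehat v_{ia}$ and compute $\widehat\Delta_j$ and $\widehat g_j$ from it. Close $i$ if $\widehat g_j(x_i)>3t_j/2$.
>
> ***Classifier.*** Return the function $\widehat{\mathcal L}$ below and a minimizer of it over $\Pi$:
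> $$\widehat{\mathcal L}(\pi')=\sum_{j=0}^J\frac1{N_j}\sum_{i\in O_j}\chi_j\big(\widehat\Delta_j(x_i,\pi'(x_i))\big).$$

*Figure 1. One run of Audited DPI-Critic.*

> **FIT**$(I,\beta,\tau,M)$. Work in the span of $\{\psi_{ia}:i\in I,a\in\mathcal A\}$, which has dimension $d'\le d$. If $d'=0$, return $I'=I$ and $\widehat v=0$ on $I$.
>
> 1. ***Design.*** Choose distributions $\lambda_i$ on $\mathcal A$ that maximize $\log\det\Sigma$, where $\Sigma=|I|^{-1}\sum_{i,a}\lambda_{ia}\psi_{ia}\psi_{ia}^\top$. Change coordinates so that $\Sigma$ is the identity. Let $I'=\{i\in I:\max_a\|\psi_{ia}\|^2\le2d\}$.
> 2. ***Initial fit.*** Let $\omega_{ia}=(1+\|\psi_{ia}\|^2/d')/2$. Draw $dM$ pairs i.i.d. with probabilities $\lambda_{ia}\omega_{ia}/|I|$, and take one probe $Z$ of each. Set $\theta$ to the average of the vectors $\psi_{ia}Z/\omega_{ia}$.
> 3. ***Audits.*** For each $i\in I'$ in turn, set $\widehat v_{ia}=\psi_{ia}^\top\theta$ for all $a$. Then, with probability $\beta$, audit $i$:
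>    - Average $M$ probes of each action to get $\bar v_{ia}$.
>    - Take the action $a$ whose residual $z=\bar v_{ia}-\psi_{ia}^\top\theta$ is largest in absolute value.
>    - Add $\operatorname{sgn}(z)(|z|-3\tau)_+\psi_{ia}/(2d)$ to $\theta$.
>
> Return $I'$ and the predictions $\widehat v$ on $I'$.

*Figure 2. The audited critic.*

The full algorithm makes $2\lceil4\log(1/\delta)\rceil+1$ independent runs. A run that would exceed its equal share of the budget in Theorem 1 is stopped and returns arbitrary outputs. Among the returned policies, $\widehat\pi$ is one that minimizes the pointwise median of the returned loss functions.

Several ingredients come from earlier work.

- Sampling a state until its best action is clear is used by Dimitrakakis & Lagoudakis (2008) and Hanneke & Yang (2015).
- Taking $N_j$ proportional to $t_j$ is a form of cost-proportionate sampling (Zadrozny et al., 2003).
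- Screening with a cheap biased source appears in Zhang & Chaudhuri (2015) and Kandasamy et al. (2016). Here that source must itself be learned from the expensive one.
- The design is a contextual version of that of Kiefer & Wolfowitz (1960); see also Zanette et al. (2021).
- The audits combine a passive-aggressive update (Crammer et al., 2006) with random label requests (Helmbold & Panizza, 1997).

## 4. Theoretical analysis

The following two assumptions name the parameters of the problem. Every MDP satisfies them for some values, and no stationarity or mixing is needed.

**Assumption 1.** *There are $G_0\in[0,1]$ and a nondecreasing function $G:(0,\infty)\to[0,1]$ with $G(q/32)=1$ such that, for all $t>0$,*

$$
\rho\big(\exists a:\ 0<\Delta(x,a)\le t\big)\le G(t),\qquad\rho\big(g(x)=0\big)\le G_0 .
$$

We write $\bar G=\max\{G_0,G\}$, so that $\rho(g\le t)\le2\bar G(t)$. The choice $G\equiv G_0=1$ imposes nothing.

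**Assumption 2.** *Let $p\in[2,\infty]$. Draw $X\sim\rho$, and let $Y_a$ be the end states of conditionally independent truncated rollouts from $(X,a)$. Some $f\in\mathcal F$ satisfies*

$$
\big\|\gamma^H\max_a|V(Y_a)-f(Y_a)|\big\|_{L_p}\le\eta .
$$

Gabillon et al. (2011) assume that the law of each $Y_a$ is at most $C\sigma$. Assumption 2 then holds with $p=2$ and $\eta=\gamma^H\sqrt{AC}\,e_\sigma$, where $e_\sigma=\min_{f\in\mathcal F}\|V-f\|_{2,\sigma}$.

We use the following known bound. It combines Theorem 3 of Haussler (1992) with the fact that $\Pi$ has at most $(NA^2)^h$ restrictions to $N$ points (Natarajan, 1989).

**Proposition 1.** *Let $\varphi:\mathcal X\times\mathcal A\to[0,b]$ and $\alpha,\delta\in(0,1)$. Let $\mathbf E_N$ be the average over $N$ i.i.d. states from $\rho$. With probability $1-\delta$, every function $\varphi_{\pi'}=\varphi(\cdot,\pi'(\cdot))$ with $\pi'\in\Pi$ satisfies*

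$$
|\mathbf E_N\varphi_{\pi'}-\mathbf E\varphi_{\pi'}|\le\alpha\,\mathbf E\varphi_{\pi'}+\frac{cb}{\alpha N}\big(h\log(AN)+\log(2/\delta)\big).
$$

The next lemma bounds the number of states on which the audited critic is inaccurate.

**Lemma 1.** *Fix $\theta^*$, and let $e_i=\max_a|v_{ia}-\psi_{ia}^\top\theta^*|$ and $r^2=|I|^{-1}\sum_{i\in I}e_i^2$. Suppose that $0<\tau\le q$ and $M\ge10(q/\tau)^2\log(4A|I|^2)$. Let $m\in\{0,\dots,h\}$ satisfy $dr^2/\tau^2<m+1$.*

*Then FIT$(I,m/h,\tau,M)$ returns a set with $|I'|\ge|I|/2$ and uses at most $M(d+A|I|m/h)$ probes in expectation. The number $F$ of indices $i\in I'$ with $\max_a|\widehat v_{ia}-v_{ia}|>5\tau$ satisfies*

$$
\mathbf EF\le8h+1+\frac4{\tau^2}\sum_{i\in I'}(e_i-\tau)_+^2 .
$$

*Proof.* The probe count and the case $d'=0$ are immediate. We work in the coordinates of step 1. First-order optimality of the design gives $|I|^{-1}\sum_{i,a}\lambda'_{ia}\|\psi_{ia}\|^2\le d'$ for every design $\lambda'$. So the average of $\max_a\|\psi_{ia}\|^2$ is at most $d$, and $|I'|\ge|I|/2$.

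Let $\theta_1$ be the initial fit. Put $\xi=\theta_1-\mathbf E\theta_1$ and $\tilde\theta=\theta^*+\xi$. Since $\Sigma$ is the identity, Cauchy-Schwarz gives

$$
\|\theta_1-\tilde\theta\|=\Big\|\frac1{|I|}\sum_{i,a}\lambda_{ia}\psi_{ia}(v_{ia}-\psi_{ia}^\top\theta^*)\Big\|\le r.\tag{2}
$$

Every pair satisfies $\omega\ge1/2$ and $\|\psi\|/\omega\le\sqrt d$. Hence, for $i\in I'$, the quantity $\psi_{ia}^\top\theta_1$ averages $dM$ independent terms with second moment at most $4dq^2$ and absolute value at most $\sqrt2dq$. Bernstein's inequality gives

$$
\mathbf P(|\psi_{ia}^\top\xi|>\tau)\le2e^{-M\tau^2/(10q^2)}.
$$

For the analysis, draw every $\bar v_{ia}$ in advance. By Hoeffding's inequality and a union bound, with probability at least $1-1/|I|$,

$$
|\psi_{ia}^\top\xi|\le\tau\quad\text{and}\quad|\bar v_{ia}-v_{ia}|\le\tau\qquad\text{for all }i\in I',\ a\in\mathcal A.\tag{3}
$$

The complementary event adds at most one to $\mathbf EF$. We now condition on draws that satisfy Eq. 3, so only the audit coins remain random.

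If $m=0$, then $\theta$ never moves. By Eqs. 2 and 3, the error at $i$ is at most $e_i+\tau+\sqrt{2d}\,r\le e_i+3\tau$. An index counted in $F$ therefore has $(e_i-\tau)_+>\tau$, which proves the claim.

If $m\ge1$, let $\beta=m/h$ and $\tilde o_i=(e_i-\tau)_+$. Let $o_i=(\max_a|\bar v_{ia}-\widehat v_{ia}|-3\tau)_+$. Then

$$
\begin{aligned}
\tau^2\,\mathbf EF&\overset{(a)}\le\mathbf E\sum_{i\in I'}o_i^2\overset{(b)}=\frac1\beta\,\mathbf E\sum_{i\text{ audited}}(o_i^2-4\tilde o_i^2)+4\sum_{i\in I'}\tilde o_i^2\\
&\overset{(c)}\le\frac{4dr^2}\beta+4\sum_{i\in I'}\tilde o_i^2\overset{(d)}\le8h\tau^2+4\sum_{i\in I'}\tilde o_i^2 .
\end{aligned}
$$

**(a)** By Eq. 3, an error above $5\tau$ forces $o_i>\tau$.

**(b)** The coin at $i$ is independent of $o_i$.

**(c)** By Eq. 3, $|\bar v_{ia}-\psi_{ia}^\top\tilde\theta|\le3\tau+\tilde o_i$. At an audit with $o_i>0$, the chosen action thus satisfies $\operatorname{sgn}(z)\psi_{ia}^\top(\tilde\theta-\theta)\ge o_i-\tilde o_i$. Since $\|\psi_{ia}\|^2\le2d$, the increment of $\|\theta-\tilde\theta\|^2$ is at most

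$$
-\frac{o_i(o_i-\tilde o_i)}d+\frac{o_i^2}{2d}\le\frac{4\tilde o_i^2-o_i^2}{4d}.
$$

This also holds when $o_i=0$. We sum over the audits and use Eq. 2.

**(d)** We have $dr^2<(m+1)\tau^2\le2m\tau^2$. □

We now define the optimal budget. Call a pair $(t,w)$ *relevant* if

$$
0<t\le q/32,\qquad\epsilon/t\le G(t),\qquad\epsilon/t\le w\le\bar G(t).
$$

For such a pair, set

$$
K=\frac{Awt}\epsilon,\qquad
D=\begin{cases}d+K\Big\lfloor\dfrac{d\eta^2}{t^2w^{2/p}}\Big\rfloor&\text{if }\eta\le t(\epsilon/t)^{1/p},\\[2mm]\infty&\text{otherwise,}\end{cases}
$$

and let

$$
\Psi(\epsilon,\eta)=\sup_{(t,w)\text{ relevant}}\ \frac{q^2}{t^2}\left[HKh+\frac{\min\{Kh,\,D\}}{1-\gamma}\right].\tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, Audited DPI-Critic makes at most*

$$
c\,\ell^4\log(2/\delta)\;\Psi\big(\epsilon,\,c\sqrt\ell\,\eta\big)
$$

*calls. With probability $1-\delta$, it returns $\widehat\pi\in\Pi$ such that*

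$$
\mathcal L(\widehat\pi)\le(1+\kappa)\mathcal L^*+c\,\ell^2\epsilon .
$$

**Theorem 2.** *Let $\gamma\ge1/2$, $1\le H\le1/(1-\gamma)$, $d\ge3$, and $0<\epsilon\le q/32$. Let $A,h,G,G_0,p,\eta$ be arbitrary. For a small universal $c$, consider any algorithm that makes at most*

$$
c\,\Psi\big(\epsilon,\,\eta/(8\sqrt\ell)\big)
$$

*calls. There is a finite problem that satisfies Assumptions 1 and 2 and has $\mathcal L^*=0$, on which the algorithm's loss is at least $\epsilon/8$ with probability at least $1/7$. This holds even if the algorithm knows $\rho$ and may return a policy outside $\Pi$.*

The third result keeps the leading constant one. It concerns two actions, the case in which the VC-dimension in Eq. 1 is defined.

**Theorem 3.** *Let $A=2$. Run DPI-Critic on $N$ states with one truncated rollout per action, ending at states $y_{ia}$. Replace LSTD by the critic of Section 7.3 with $s$ probes, which cost $n=s/(1-\gamma)$ calls on average. With probability $1-\delta$,*

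$$
\mathcal L(\widehat\pi)\le\mathcal L^*+cq\sqrt{\frac{h+\log(2/\delta)}N}+2\widehat\eta+c\gamma^Hq\sqrt{\frac{d\log(2/\delta)}{(1-\gamma)n}},
$$

*where $\widehat\eta^2=\gamma^{2H}\min_{f\in\mathcal F}\frac1N\sum_{i,a}(V-f)^2(y_{ia})$.*

The proofs are in Sections 7.1–7.3.

**Remark 1.** In Eq. 4, $t$ is a gap size and $w$ is the mass of the states that are hard at this size. Resolving one state-action pair takes $q^2/t^2$ rollouts. Wrong decisions can be tolerated on mass $\epsilon/t$, so the classifier needs $Kh$ resolved pairs. All of them require truncated rollouts. The critic reduces the long rollouts to the equivalent of $D$ pairs: $d$ for the initial fit and the rest for audits. The minimum is inside the supremum, so the decision to use the critic is made separately at each gap size. In particular, $\Psi$ is finite for every $\eta$, and the critic causes no error floor.

**Remark 2.** Under the assumptions of Gabillon et al. (2011), $\mathbf E\widehat\eta^2\le2\gamma^{2H}Ce_\sigma^2$. At any fixed confidence, Theorem 3 and Markov's inequality thus replace Eq. 1 by

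$$
q\sqrt{h/N}+\gamma^H\Big[\sqrt C\,e_\sigma+q\sqrt{d/((1-\gamma)n)}\Big].
$$

Both remaining critic terms gain a factor of order $\sqrt{1-\gamma}$, and the last no longer involves $C$ or $\lambda_{\min}$. The term $\sqrt{d/N}$ disappears, as do the logarithms and mixing constants suppressed in Eq. 1.

**Remark 3.** For a budget $B$, let $S=(1-\gamma)B$. Take $A=2$, $p=2$, $G\equiv1$, and the conditions of Theorem 2. Cases 1–3 of Section 7.2, with $t=\epsilon$ and $w=1$, give the logarithm-free lower bound

$$
c\min\Big\{q,\ q\sqrt{h/S},\ q\sqrt{Hh/B}+\eta+q\sqrt{d/S}\Big\}.
$$

At fixed confidence, Theorem 3 with an evenly split budget attains the last entry. It is therefore optimal up to a constant whenever that entry is the smallest.

**Remark 4.** Theorems 1 and 2 match after rescaling the budget, $\epsilon$, and $\eta$ by powers of $\ell$. The lower bound is a worst case over MDPs, features, and policy spaces satisfying our two assumptions. Unlike Theorem 3, Theorem 1 has leading constant $1+\kappa$ and needs the parameters of those assumptions as input.

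## 5. Explicit Rates

### 5.1. Setting

We evaluate Eq. 4 under a polynomial gap condition. Take $A=2$, $H=1$, and units in which $q=32$. Let $G(t)=\min\{1,t^\zeta\}$ and $G_0=0$. Assume the conditions of Theorem 2, together with $h,d\le S$ and $\eta\le1$. Let $\epsilon^*$ be the minimax loss with budget $B$ and confidence $9/10$ when $\mathcal L^*=0$. The symbol $\asymp$ hides logarithms and constants that depend on $\zeta$.

The condition $\Psi\le B$ requires each gap size to be either irrelevant or affordable. Solving for $\epsilon$ gives

$$
\epsilon^*\asymp\sup_{0<t\le1}\min\Big\{t^{1+\zeta},\ \frac{ht^{\zeta-1}}S,\ \frac{ht^{\zeta-1}}B+\Gamma(t)\Big\}.\tag{5}
$$

Here $\Gamma(t)=\infty$ for $t<\sqrt{d/S}$. For larger $t$ it is as follows.

- If $p=2$, then $\Gamma(t)=\eta^2/t$, because $d\le D\le3d$ when $\eta^2\le t\epsilon$ and $D=\infty$ otherwise.
- If $p=\infty$, then $\Gamma(t)=\infty$ for $t<\eta$, and $\Gamma(t)=\lfloor d\eta^2/t^2\rfloor t^{\zeta-1}/S$ otherwise.

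The rates below follow by evaluating Eq. 5 at the endpoints and crossings of these powers of $t$.

### 5.2. Rates

For $p=2$ and $\zeta\le1$,

$$
\epsilon^*\asymp\min\Big\{\Big(\frac hS\Big)^{\frac{1+\zeta}2},\ \Big(\frac hB\Big)^{\frac{1+\zeta}2}+\Big(\frac dS\Big)^{\frac{1+\zeta}2}+\eta^{\frac{2+2\zeta}{2+\zeta}}\Big\}.
$$

For $p=2$ and $\zeta>1$,

$$
\epsilon^*\asymp\frac hB+\frac{\min\{h,d\}}S\Big(\frac dS\Big)^{\frac{\zeta-1}2}+\min\Big\{\frac hS,\ \eta^{\frac{2+2\zeta}{2+\zeta}},\ \eta^{2-\frac2\zeta}\Big(\frac hS\Big)^{\frac1\zeta}\Big\}.\tag{6}
$$

In the last minimum, $h/S$ is the optimal rate without a critic. Its change of exponent at $\zeta=1$ parallels one found by Hanneke & Yang (2015). The second entry is the usual plug-in bound for acting greedily on an estimate with $L_2$ error $\eta$ (Audibert & Tsybakov, 2007).

The third entry is a product, and it can be smaller than both. For example, take $\zeta=2$, $d\le h$, $\eta=(h/S)^{2/3}$, and $1-\gamma\le(h/S)^{1/6}$. The first two entries equal $h/S$, whereas $\epsilon^*\asymp(h/S)^{7/6}$. The middle term of Eq. 6 also shows that a critic with $d\gg h$ can help, which is impossible in the setting of Remark 3.

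For $p=\infty$, $\zeta\ge1$, $d\le h$, and $\eta\sqrt d\le1$,

$$
\epsilon^*\asymp\frac hB+\Big(\frac dS\Big)^{\frac{1+\zeta}2}+\eta^{\zeta-1}\min\Big\{\eta^2,\frac hS\Big\}+\mathbb I\{\zeta>3\}\,(\eta\sqrt d)^{\zeta-1}\min\Big\{d\eta^2,\frac1S\Big\}.\tag{7}
$$

So the inflation of $\eta$ by $\sqrt d$ is avoidable for $1\le\zeta\le3$ and reappears beyond $\zeta=3$.

We compare this with Farahmand et al. (2015). For a VC class, their bound has order $\mathcal L^*+h/N+\|\widehat Q-Q\|_\infty^{1+\zeta}$, with the norm taken over the rollout set. With evenly allocated rollouts, the optimal-design critic of Lattimore et al. (2020), and the best $N$, its error terms become

$$
(h/B)^{\frac{1+\zeta}{3+\zeta}}+(d/S)^{\frac{1+\zeta}2}+(\eta\sqrt d)^{1+\zeta}.
$$

Eq. 7 raises the first exponent to one and replaces the floor by terms that vanish with the budget. Their gap condition also allows arbitrarily many ties. In that case ($G_0=1$), Eq. 4 raises the first exponent to $(1+\zeta)/(2+\zeta)$.

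## 6. Conclusions

We determined, up to logarithmic factors, the budget of one classification-based policy improvement step with a linear critic. With two actions and no information on the gaps, it is optimal either to rely on the critic or to ignore it. When small gaps are rare, the choice should depend on the size of the gap, and the errors of the critic and the classifier then multiply. Open questions include removing the logarithms, adapting to unknown $G$ and $\eta$, and finding the gap-dependent rate with leading constant exactly one.

## 7. Appendix

### 7.1. Proof of Theorem 1

We first analyze one run with no limit on its calls. The definition of $J$ gives $1\le J\le c\ell$ and $t_j>\epsilon/2$ for $j\le J$. Hence $ht_j/\epsilon\le N_j\le2ht_j/\epsilon$. Put $u_j=\min\{4t_j,q/32\}$. By the minimality of $J$ and because $G(q/32)=1$,

$$
t_j/64\le u_j\le4t_j,\qquad G(u_j)=G(4t_j),\qquad u_jG(u_j)\ge\epsilon.\tag{8}
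$$

**Step 1: a good sample.** For the analysis, draw in advance the states and the truncated rollouts for all $j\le J$ and $i\le N_j$. Let $\theta^*$ represent the function $f$ of Assumption 2, and define $e_i$ at each level as in Lemma 1. By Minkowski's inequality, $\|e_i\|_{L_p}\le\eta$. Each statement below holds at all levels simultaneously with probability at least $31/32$.

- **(E1)** $|\bar R_{ia}+v_{ia}-Q(x_i,a)|\le\tau_j$ for all $i\le N_j$ and all $a$. This is Hoeffding's inequality.
- **(E2)** $(N_j^{-1}\sum_{i\le N_j}e_i^p)^{1/p}\le\bar\eta$. This is Markov's inequality. For $p=\infty$ we have $\max_ie_i\le\bar\eta$ almost surely.
- **(E3)** At most $64(J+1)N_j\bar G(u_j)$ indices $i\le N_j$ have $g(x_i)\le4t_j$. This is Markov's inequality with Eq. 8.
- **(E4)** $|\mathbf E_{N_j}\varphi_{\pi'}-\mathbf E\varphi_{\pi'}|\le\alpha\mathbf E\varphi_{\pi'}+c\ell\epsilon$ for all $\pi'\in\Pi$, both for $\varphi=\chi_j(\Delta)$ and for $\varphi=t_j\mathbb I\{\Delta>t_j/4\}$. This is Proposition 1.

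In Steps 2–4 we condition on a sample that satisfies all four.

**Step 2: few faults.** Call $i\in O_j$ a *fault* at level $j$ if $\max_a|\widehat Q_j(x_i,a)-Q(x_i,a)|>6\tau_j$, and let $F_j$ be their number. By (E1), a fault has $\max_a|\widehat v_{ia}-v_{ia}|>5\tau_j$.

At each call to FIT, Jensen's inequality and (E2) give $r\le\bar\eta(N_j/|I|)^{1/p}$, so $dr^2/\tau_j^2<m_I+1$. The second test in Figure 1 gives $m_I\le h$. Lemma 1 therefore applies conditionally on the past. In particular, the while loop makes at most $c\ell$ passes.

If FIT is called at level $j$ and $p<\infty$, the first test gives

$$
\tau_j^{-2}\sum_{i\le N_j}(e_i-\tau_j)_+^2\le\sum_{i\le N_j}(e_i/\tau_j)^p\le N_j\epsilon/t_j\le2h.
$$

For $p=\infty$, the left side is zero. The sets $I'$ are disjoint, so the calls to FIT produce at most $c\ell h$ faults in expectation. Direct averaging produces at most one in expectation, by Hoeffding's inequality. At most $h$ indices are left when the loop ends. Thus

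$$
\mathbf EF_j\le c\ell h.\tag{9}
$$

**Step 3: the empirical loss.** Let $\widetilde{\mathcal L}(\pi')=\sum_j\mathbf E_{N_j}\chi_j(\Delta(\cdot,\pi'(\cdot)))$. Omitting the levels beyond $J$ changes the true loss by at most $t_JG(t_J)\le\epsilon$. So (E4) gives

$$
|\widetilde{\mathcal L}-\mathcal L|\le\alpha\mathcal L+c\ell^2\epsilon\quad\text{on }\Pi.
$$

We compare $\widehat{\mathcal L}$ with $\widetilde{\mathcal L}$ term by term. If $i\in O_j$ is not a fault, then $\widehat\Delta_j$ and $\widehat g_j$ are accurate to $12\alpha t_j\le t_j/4$ at $x_i$. Hence

$$
|\chi_j(\widehat\Delta_j)-\chi_j(\Delta)|\le24\alpha\,t_j\mathbb I\{\Delta>t_j/4\}.
$$

If such an index is closed at level $j$, then $g(x_i)>t_j$, so all its later terms in $\widetilde{\mathcal L}$ are zero.

A fault alters its own term by at most $t_j/N_j\le\epsilon/h$. If it closes the index, it also removes at most two nonzero later terms, each at most $\epsilon/h$. Using (E4) and $\sum_jt_j\mathbb I\{\Delta>t_j/4\}\le8\Delta$, we obtain on all of $\Pi$

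$$
|\widehat{\mathcal L}-\mathcal L|\le385\alpha\,\mathcal L+c\ell^2\epsilon+\frac{3\epsilon}h\sum_jF_j.\tag{10}
$$

**Step 4: the number of calls.** An index in $O_j$ either has $g(x_i)\le4t_j$ or was a fault at level $j-1$. Eq. 8 gives $h\le4N_j\bar G(u_j)$. By (E3) and Eq. 9,

$$
\mathbf E|O_j|\le c\ell N_j\bar G(u_j).\tag{11}
$$

Let $\eta'=48\bar\eta/\alpha\le c\sqrt\ell\,\eta$ and $\Psi'=\Psi(\epsilon,\eta')$. The pair $(u_j,\bar G(u_j))$ is relevant. So the truncated rollouts at level $j$ cost $HAM_j\mathbf E|O_j|\le c\ell^2\Psi'$ calls in expectation.

Now consider one pass of the while loop. Put $w_I=|I|/N_j$, which is at least $\epsilon/(128u_j)$ because $|I|>h$. Let $w$ be the point of $[\epsilon/u_j,\bar G(u_j)]$ nearest to $w_I$. The pair $(u_j,w)$ is relevant. Let $K$ and $D$ be its parameters, computed with $\eta'$. Then

$$
w\le128w_I,\qquad\frac{A|I|}{Kh}\le128\frac{w_I}w\le\Lambda_j:=128\Big(1+\frac{|O_j|}{N_j\bar G(u_j)}\Big).
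$$

The pass uses at most $M_jA|I|\le M_j\Lambda_jKh$ probes in conditional expectation.

If $D<\infty$, then $\eta'\le u_j(\epsilon/u_j)^{1/p}\le4t_j(\epsilon/t_j)^{1/p}$, so the first test in Figure 1 succeeds. Moreover, $m_I\le\lfloor d\eta'^2/(u_j^2w^{2/p})\rfloor$, because $4\sqrt{128}<48$. The second test selects the smaller of the two probe bounds. Hence the pass also uses at most $M_j(d+A|I|m_I/h)\le M_j\Lambda_jD$ probes in conditional expectation.

Each probe costs $1/(1-\gamma)$ calls on average, and $M_j\le c\ell q^2/u_j^2$. A pass therefore costs at most $c\ell\Lambda_j\Psi'$ calls in conditional expectation. Eq. 11 gives $\mathbf E\Lambda_j\le c\ell$. Summing over passes and levels, the run makes at most $c\ell^4\Psi'$ calls in expectation.

**Step 5: confidence.** Apply Markov's inequality to $\sum_jF_j$ and to the number of calls, each with failure probability $1/16$. Recall that $\Psi$ is nondecreasing in $\eta$. With Step 1 and Eq. 10, this shows that with probability at least $3/4$ a run stays within its share of the budget and satisfies

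$$
|\widehat{\mathcal L}-\mathcal L|\le\frac\kappa{10}\mathcal L+c\ell^2\epsilon\quad\text{on }\Pi.\tag{12}
$$

The policy of such a run has loss at most $\frac{10+\kappa}{10-\kappa}\mathcal L^*+c\ell^2\epsilon$.

By Hoeffding's inequality, with probability $1-\delta$ more than half of the runs are of this kind. The median loss function then satisfies Eq. 12 as well. Selecting a policy with it gives

$$
\mathcal L(\widehat\pi)\le\Big(\frac{10+\kappa}{10-\kappa}\Big)^2\mathcal L^*+c\ell^2\epsilon\le(1+\kappa)\mathcal L^*+c\ell^2\epsilon.\qquad\square
$$

### 7.2. Proof of Theorem 2

The proof uses the averaging argument of Auer et al. (2002), rarely informative transitions as in Azar et al. (2013), and the nearly orthogonal features of Du et al. (2020).

Fix a relevant pair $(t,w)$, and put $k_{\max}=A\lfloor wt/\epsilon\rfloor\in[K/2,K]$. We build a family of problems for any integers

$$
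1\le m\le h,\qquad2\le k\le k_{\max},\qquad1\le L\le1/(1-\gamma).
$$

**Start states.** There are $m$ groups of $\lceil k/A\rceil$ states, and each state has mass $\epsilon/(tm)$. Their total mass is at most $w$. One further state carries the remaining mass. At that state, action $0$ has value $q/32$ and the other actions have value zero.

Within the groups, the baseline action-value is $t\,\mathbb I\{a=0\}$ if $w\le G(t)$. Otherwise $w\le G_0$, and the baseline is zero. In each group we mark $k$ state-action pairs as *candidates*. One unknown candidate per group, the *target*, has its value raised by $2t$.

Every positive $\Delta$ is at least $t$, and missing a target adds at least $\epsilon/m$ to the loss. With the first baseline there are no ties, and the groups have mass at most $G(t)$. With the second, the ties have mass at most $G_0$, and the group states with a positive $\Delta$ have mass $\epsilon/t\le G(t)$. So Assumption 1 holds in both cases.

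Let $\Pi$ consist of the policies that play action $0$ everywhere except on at most one state per group. Its Natarajan dimension is $m$, and $\mathcal L^*=0$.

**Dynamics.** There are three absorbing states, with rewards $R_{\max}$, $-R_{\max}$, and $0$. All other rewards are zero. Each start pair $(x,a)$ is the first stage of its own chain of $L$ stages, and later actions have no effect.

From each stage, the process moves to the positive and negative absorbing states with probabilities $(1\pm b_{xa})/(2L)$. Otherwise it advances, reaching the zero state after the last stage. Thus

$$
Q(x,a)=b_{xa}\,q\sum_{i=0}^{L-1}\frac{\gamma^{i+1}}L\Big(1-\frac1L\Big)^i .
$$

The sum is at least $\gamma^L(1-e^{-1})\ge1/7$, since $\gamma^L\ge1/4$. So the prescribed values are realized with $0\le b_{xa}\le21/32$, and making a pair the target changes $b_{xa}$ by at most $14t/q$. Bounding the Kullback-Leibler divergence by the $\chi^2$-divergence, one call in that chain contributes at most $400t^2/(q^2L)$.

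The value at each later stage is $Q(x,a)$ times a *stage factor* in $[0,1]$ that does not depend on $b_{xa}$.

**Hardness.** Suppose that the budget satisfies

$$
B\le\frac{mkLq^2}{200\cdot24^3\,t^2}.\tag{13}
$$

Draw the targets independently and uniformly. Fix a group and the targets of the other groups. Stop the algorithm without output if it tries to make more than $24B/m$ calls in the chains of this group.

Consider the reference MDP in which this group has no target. Any policy selects at most $\lceil k/A\rceil\le2k/3$ of the group's candidates. We compare each choice of target with the reference MDP, using the chain rule for the divergence, Pinsker's inequality, and Jensen's inequality. The stopped algorithm then selects the target with probability at most

$$
\frac23+\sqrt{\frac{200t^2}{q^2Lk}\cdot\frac{24B}m}\le\frac23+\frac1{24}.
$$

At most $m/24$ groups can receive more than $24B/m$ calls. The original algorithm therefore misses at least a quarter of the targets in expectation. It follows that it misses at least an eighth of them with probability at least $1/7$. For some fixed choice of targets, its loss is then at least $\epsilon/8$ with that probability.

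**Features.** Let $\eta^-=\eta/(8\sqrt\ell)$, and compute $D$ with $\eta^-$. The first feature is the value function $V_0$ of the MDP with no targets. On all possible end states, $V-V_0$ is zero except in the target chains, where it is $2t$ times the stage factor.

For the other $d-1$ features, we assign a vector to each candidate and multiply it by the stage factor along its chain. These features are zero elsewhere, and none depends on the targets. We use four choices.

1. Take $L=H$, $m=h$, and $k=k_{\max}$. Every end state is absorbing, so $V_0$ has error zero. Here $mkL\ge HKh/2$.

In the other cases, $L=\lfloor1/(1-\gamma)\rfloor\ge1/(2(1-\gamma))$.

2. If $D=\infty$, take $m=h$ and $k=k_{\max}$. The error of $V_0$ is at most $2t(\epsilon/t)^{1/p}<2\eta^-\le\eta$. Here $mk\ge Kh/2$.

3. Take $k=\min\{k_{\max},d-1\}$ and $m=\min\{h,\lfloor(d-1)/k\rfloor\}$. Give each candidate its own coordinate. The error is zero, and $mk\ge\min\{Kh,d\}/3$.

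4. Let $m'=\lfloor d(\eta^-)^2/(t^2w^{2/p})\rfloor$. If $m'\ge1$, take $m=\min\{h,m'\}$ and $k=k_{\max}$, so that $mk\ge K\min\{h,m'\}/2$.

   If $m<d$, give each group $d_1=\lfloor(d-1)/m\rfloor\ge d/(4m)$ coordinates. By Hoeffding's inequality for random sign vectors, $\mathbb R^{d_1}$ contains $k$ unit vectors whose pairwise inner products are at most $2\sqrt{\log k/d_1}$ in absolute value. Assign them to the candidates. In each group, use $2t$ times the target's vector as the coefficient. The pointwise error is at most $8t\sqrt{m\log k/d}$. If $m\ge d$, then $V_0$ already satisfies this bound.

   The error is nonzero only when $X$ lies in a group. Since $\log k\le\ell$, its $L_p$ norm is at most $8tw^{1/p}\sqrt{m\ell/d}\le\eta$.

Assumption 2 holds in every case. Moreover,

$$
\min\{Kh,d+Km'\}\le\min\{Kh,d\}+K\min\{h,m'\}.
$$

So in one of the cases, the right side of Eq. 13 is at least a universal constant times the term of $\Psi(\epsilon,\eta^-)$ at $(t,w)$. Choosing a pair that attains half of the supremum completes the proof. □

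### 7.3. Proof of Theorem 3

Let $R_{ia}$ be the truncated returns and $v_{ia}=\gamma^HV(y_{ia})$. Let $U$ be a matrix with orthonormal columns spanning $\{(f(y_{ia}))_{i,a}:f\in\mathcal F\}$, and denote its rows by $U_{ia}$. Put $W=\sum_{i,a}\|U_{ia}\|\le\sqrt{2Nd}$.

The critic draws $s$ pairs i.i.d. with probabilities $\|U_{ia}\|/W$ and takes one probe $Z$ of each. It averages the vectors $WZU_{ia}/\|U_{ia}\|$ to get $\widehat\theta$ and returns $\widehat v=U\widehat\theta$. If $W=0$, it returns zero. The classifier maximizes $\sum_i(R+\widehat v)_{i,\pi'(x_i)}$ over $\Pi$.

*Proof.* Given the truncated rollouts, the averaged vectors have mean $U^\top v$ and norm at most $\gamma^HqW$. By a second-moment bound and McDiarmid's inequality, with probability $1-\delta/2$,

$$
\|\widehat\theta-U^\top v\|\le\gamma^HqW\big(1+\sqrt{2\log(2/\delta)}\big)/\sqrt s .
$$

Since $\|UU^\top v-v\|=\sqrt N\,\widehat\eta$, we obtain

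$$
\frac1N\sum_i\max_a|\widehat v_{ia}-v_{ia}|\le\frac{\|\widehat v-v\|}{\sqrt N}\le\widehat\eta+c\gamma^Hq\sqrt{\frac{d\log(2/\delta)}s}.\tag{14}
$$

The variables $T_{ia}=R_{ia}+v_{ia}$ lie in $[-q,q]$ and have conditional mean $Q(x_i,a)$. With actions $0$ and $1$, we have $T_{i,\pi'(x_i)}=T_{i0}+\pi'(x_i)(T_{i1}-T_{i0})$. The Rademacher complexity of a class of VC-dimension $h$ is at most $c\sqrt{h/N}$ (Vershynin, 2018, Section 8.3). Symmetrization, contraction, and McDiarmid's inequality therefore give, with probability $1-\delta/2$,

$$
\sup_{\pi'\in\Pi}\Big|\frac1N\sum_iT_{i,\pi'(x_i)}-\mathbf EQ(X,\pi'(X))\Big|\le cq\sqrt{\frac{h+\log(2/\delta)}N}.\tag{15}
$$

The excess loss of the empirical maximizer is at most twice the sum of the bounds in Eqs. 14 and 15. □

### 7.4. Error Propagation

Our theorems control the same loss as Gabillon et al. (2011), so their propagation argument applies unchanged. Write $P^*$ for the transition kernel of an optimal policy, and $\Delta_k$ for the function $\Delta$ of $\pi_k$. Their Eq. 8 states that after $T$ iterations,

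$$
V^*-V^{\pi_T}\le(\gamma P^*)^T(V^*-V^{\pi_0})+\sum_{k<T}(\gamma P^*)^{T-k-1}(I-\gamma P^{\pi_{k+1}})^{-1}\Delta_k(\cdot,\pi_{k+1}(\cdot)).
$$

Suppose that $\pi_0\in\Pi$ and that Assumptions 1 and 2 hold for every current policy in $\Pi$. Let $\nu$ be a distribution with $\nu(P^*)^i(P^{\pi'})^j\le C(i,j)\rho$ for all $\pi'\in\Pi$ and $i,j\ge0$. We integrate against $\nu$ and apply Theorem 1 with confidence $\delta/T$ at each iteration. With probability $1-\delta$,

$$
\|V^*-V^{\pi_T}\|_{1,\nu}\le2\gamma^Tq+\Big(\sum_{i,j\ge0}\gamma^{i+j}C(i,j)\Big)\Big((1+\kappa)\sup_{\pi\in\Pi}\mathcal L^*_\pi+c\ell^2\epsilon\Big),
$$

where $\mathcal L^*_\pi$ is $\mathcal L^*$ for the current policy $\pi$. The critic's error now affects only the budget. We do not claim that this multi-iteration bound is optimal.
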